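\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,dsfont}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ind}[1]{\mathds{1}\!\left(#1\right)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{remark}{Remark}
\newdefinition{definition}{Definition}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}
\title{Certified Inventory Control at Minimax Optimal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An order policy can be certified to meet a prescribed service level under arbitrary bounded demand, but the existing certificate says nothing about operating costs. We construct a randomized policy that meets the service level at all times and on every demand sequence. When demand is exogenous, its expected cost over $T$ periods is within order $\sqrt{T}$ of the best mixture of nominal policies that keeps pace with the service level, even though stock carries over between periods. We prove a matching lower bound and show that deterministic policies can be forced to pay a linear excess. A version of the policy attains the least possible long-run cost for every nonzero stationary ergodic demand process.
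\end{abstract}
\end{frontmatter}

\section{Introduction}

Inventories of critical items are commonly run against a service level, which limits the fraction $\alpha$ of periods that may end in a stockout \cite{axsater}. Hult, Zachariah and Stoica \cite[Theorem~2]{hult} showed that this requirement can be met over $T$ periods for every bounded demand sequence. Following conformal PID control \cite{pid}, they add a saturating function of the stockout count to any demand predictor. Their theorem does not bound the cost, so its conclusion also holds for the policy that always fills the shelf. They leave the search for more efficient policies open.

Cost guarantees are known for neighbouring problems. In online conformal prediction, Liu \cite{liu} shows that a hard running limit on the errors costs $\Theta(\log T)$ in total set size for i.i.d.\ data under curvature conditions; see also \cite{gui,srinivas}. For arbitrary sequences, one cannot compete with every rule that satisfies a constraint only in total \cite{mannor}, and the benchmark is restricted to rules that use their allowance at a steady pace \cite{liakopoulos,blum}. The sharpest such result, by Braverman et al.\ \cite{braverman}, is a regret of $O((\beta+\sqrt T)\sqrt{\log N})$ against $N$ experts whose spending stays within $\beta$ of a schedule. In these works any action is available in any period, whereas unsold stock cannot be returned. Online inventory optimization \cite{hihat,pineci} accounts for this carryover, but treats convex costs without a stockout constraint.

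This letter obtains the certificate and an optimal cost guarantee together, in the inventory model of \cite{hult}. Given $N$ nominal policies, our policy has at most $\alpha t$ stockouts by every time $t$, whatever the demand. When demand is exogenous, its expected excess cost over any mixture of the nominal policies is
\begin{equation}
O\Big(\sqrt{T\big(B+(1+\alpha\tau)(1+\ln N)\big)/\alpha}\Big),
\label{eq:rate}
\end{equation}
see Theorem~\ref{thm:main}. Here $B$ bounds how far the mixture is expected to run ahead of its stockout allowance, and $\tau$ bounds the expected time to sell a full shelf. On a fixed sequence, the policy also attains the rate of \cite{braverman}, with an additive term for carryover. The rate \eqref{eq:rate} is optimal up to an absolute constant when $B\ge1\vee\alpha\tau$ (Theorem~\ref{thm:lower}), and no deterministic policy has sublinear excess cost (Proposition~\ref{prop:det}). Finally, one certified policy is asymptotically optimal for all nonzero stationary ergodic demand processes (Theorem~\ref{thm:universal}).

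\textbf{Notation}
The minimum and maximum of $a$ and $b$ are written $a\wedge b$ and $a\vee b$, and $x^+=x\vee0$. The total variation distance $\TV$ is half the $L^1$ distance. Constants hidden in $O(\cdot)$ are absolute.

\section{Problem formulation}

We measure stock in units of the maximal demand. In period $t=0,1,\dots$, an order raises the stock $X_t\in[0,1]$ to a level $Y_t\in[X_t,1]$. A demand $W_t\in[0,1)$ is then observed, and
\begin{equation}
X_{t+1}=(Y_t-W_t)^+ .
\label{eq:dyn}
\end{equation}
Stockouts are indicated by $e_t=\ind{X_{t+1}\le0}=\ind{W_t\ge Y_t}$ and counted by $E_t=\sum_{s<t}e_s$. A policy chooses $Y_t$ from its stock history, its own random numbers, and the data $\D_t=(W_{0:t-1},Z_{0:t})$, where $Z_t$ is side information. For $\alpha\in(0,1)$, it is \emph{admissible} if $E_T\le\alpha T$ for all data and all values of the random numbers. This is the guarantee of \cite{hult}. Our policy will satisfy the stronger requirement
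\begin{equation}
\boxed{E_t\le\alpha t\quad\text{for all }t.}
\label{eq:cert}
\end{equation}

The operating cost is $C_t=c(X_t,Y_t,W_t)$, where $c$ is a known measurable function with values in $[0,1]$. Examples are the holding cost $C_t=X_{t+1}$ and, after scaling, the purchase plus holding cost of \cite{hult}. Convexity is not required.

We are given $N$ deterministic \emph{nominal policies}, such as different demand predictors with different safety stocks. They need not be admissible. Policy $i$ is simulated on the observed data with a stock of its own, from any initial value in $[0,1]$. This yields levels $Y^i_t$, stockout indicators $e^i_t$ and costs $C^i_t$. A \emph{mixture} is a probability vector $q$ on the nominal policies, and we write $e^q_t=\sum_iq^ie^i_t$ and $C^q_t=\sum_iq^iC^i_t$. Subject to \eqref{eq:cert}, we want a small regret
\begin{equation}
\boxed{\Reg_T(q)=\E\sum_{t<T}\big(C_t-C^q_t\big).}
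\end{equation}

For statements about cost, the data are \emph{exogenous}: they are unaffected by the orders and independent of the random numbers. Their law is otherwise arbitrary, and a fixed sequence is a special case. We write $\E_t$ for expectation given $\D_t$. Two quantities determine the regret.

\begin{definition}[Slack]
A mixture $q$ has slack $B$ if there are functions $\Psi_t=\Psi_t(\D_t)\in[0,B]$ such that
\begin{equation}
\E_t\big[e^q_t-\alpha+\Psi_{t+1}\big]\le\Psi_t,\qquad t<T.
\label{eq:slack}
\end{equation}
\end{definition}

This is a dissipation inequality in the sense of \cite{willems}. A mixture whose conditional stockout probability never exceeds $\alpha$ has slack $0$. On a fixed sequence, slack $B$ is equivalent to
\begin{equation}
\sum_{u=s}^{t-1}(e^q_u-\alpha)\le B,\qquad 0\le s\le t\le T.
\label{eq:window}
\end{equation}
For one direction sum \eqref{eq:slack}, and for the other let $\Psi_s$ be the maximum over $t$ of the left side.

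\begin{definition}[Turnover time]
Let $\tau_t=(T-t)\wedge\inf\{k:W_t+\dots+W_{t+k-1}\ge1\}$. The data have turnover time $\tau$ if $\E_t\tau_t\le\tau$ for all $t<T$.
\end{definition}

\section{Method}

We retain two ideas from \cite{hult,pid}: stockouts are integrated, and the shelf is filled when the integrator saturates. However, our integrator sets a \emph{price} for stockouts, which determines weights on the nominal policies. The stock then follows one nominal policy at a time, selected according to these weights.

Combining exponential weights \cite{cbl} with a price is the standard primal--dual approach to budget constraints; see, e.g., \cite{immorlica}. From \cite{braverman} we take the idea of measuring overspending relative to the current mixture of experts. Sampling with few switches goes back to \cite{kalai,geulen}, and we use maximal couplings as in \cite{sherman}. The main new step is Lemma~\ref{lem:select}, which makes such sampling compatible with a constraint on the realized stockouts.

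\subsection{Stockout price}

The design parameters are a buffer size $\beta\ge0$ and an integrator range $K$. We set
\begin{equation}
L=1+\ln N,\qquad K\ge2\vee8\beta\sqrt L,\qquad
\Lambda=\frac{24}{\alpha},\qquad \eta=\frac{\Lambda}{K},\qquad \gamma=\frac{\alpha L}{K}.
\label{eq:param}
\end{equation}
Each nominal policy has a buffer, with $A^i_0=0$ and $A^i_{t+1}=(A^i_t+e^i_t-\alpha)^+\wedge\beta$. All buffers vanish when $\beta=0$.

Time is divided into \emph{episodes}. An episode starts with uniform weights $p_t$, price $\lambda_t=0$ and price increment $\Delta_t=0$. Write $\bar e_t=e^{p_t}_t$ and $\bar C_t=C^{p_t}_t$. After observing $W_t$, compute a probability vector $\tilde p_t$ and a price $\tilde\lambda_t$ by
\begin{equation}
\begin{aligned}
\ell^i_t&=C^i_t+\lambda_te^i_t+\Delta_tA^i_t, &\qquad
\tilde p^i_t&\propto p^i_t\exp(-\gamma\ell^i_t),\\
g_t&=\bar e_t-\alpha-(\tilde p_t\cdot A_{t+1}-p_t\cdot A_t), &
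\tilde\lambda_t&=(\lambda_t+\eta g_t)^+ .
\end{aligned}
\end{equation}
If $\tilde\lambda_t<\Lambda$, put $p_{t+1}=\tilde p_t$, $\lambda_{t+1}=\tilde\lambda_t$ and $\Delta_{t+1}=\lambda_{t+1}-\lambda_t$. Otherwise period $t$ has a \emph{saturation}, and a new episode starts at $t+1$. These quantities depend on the data alone.

\begin{lemma}\label{lem:price}
Fix a data sequence. Let $n$ be the number of saturations in periods $t<T$, let $S=\sum_{t<T}(\bar e_t+\alpha)$, and define $g^q_t=e^q_t-\alpha-q\cdot(A_{t+1}-A_t)$. If $s\le t$ belong to the same episode, then
\begin{equation}
\sum_{u=s}^{t-1}(\bar e_u-\alpha)\le K+\beta .
\label{eq:frac}
\end{equation}
Moreover, for every mixture $q$,
\begin{align}
S&\le2\alpha T+2K(n+1),\label{eq:S}\\
\sum_{t<T}\TV(p_t,p_{t+1})&\le n+\frac{48LS}{K},\label{eq:move}\\
\sum_{t<T}(\bar C_t-C^q_t)&\le(4-8n)\frac K\alpha+\frac{3840LS}{\alpha K}+\sum_{t<T}\lambda_tg^q_t .\label{eq:fraccost}
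\end{align}
\end{lemma}

\begin{proof}
Within an episode $\lambda_{u+1}\ge\lambda_u+\eta g_u$, so $\sum_{u=s}^{t-1}g_u\le\lambda_t/\eta\le K$. The buffer terms in $g_u$ telescope to at most $\beta$, which gives \eqref{eq:frac}. Including its last period, an episode therefore contributes at most $K+\beta+1\le2K$ to $\sum_{t<T}(\bar e_t-\alpha)$. This gives \eqref{eq:S}.

Put $a_t=\bar e_t+\alpha$. In norms over $t<T$ we have $\|a\|_1=S$ and $\|a\|_2^2\le2S$. The shifted losses $\hat\ell^i_t=\ell^i_t+\beta(-\Delta_t)^+$ produce the same weights and satisfy
\[
0\le\hat\ell^i_t\le\Lambda(e^i_t+\alpha)+\beta|\Delta_t| .
\]
Hence $\tilde p^i_t\ge p^i_t\exp(-\gamma\hat\ell^i_t)$, and
\begin{equation}
\TV(p_t,\tilde p_t)\le\gamma\,p_t\cdot\hat\ell_t\le\gamma\Lambda a_t+\gamma\beta|\Delta_t| .
\label{eq:step}
\end{equation}
Next, $g_t=g^{p_t}_t-(\tilde p_t-p_t)\cdot A_{t+1}$. Clipping $A^i_t+e^i_t-\alpha$ to $[0,\beta]$ moves it by at most $|e^i_t-\alpha|$, so $|g^{p_t}_t|\le a_t$. Also $|\Delta_t|\le\eta|g_{t-1}|$, with $g_{-1}=0$. By \eqref{eq:param}, $\beta\gamma\Lambda\le3\sqrt L$ and $\beta^2\gamma\eta\le1/2$. Thus
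\[
|g_t|\le a_t+\beta\,\TV(p_t,\tilde p_t)\le4\sqrt L\,a_t+\tfrac12|g_{t-1}| .
\]
The triangle inequality and $8\beta\eta\sqrt L\le\Lambda$ now give
\begin{equation}
\|g\|_r\le8\sqrt L\,\|a\|_r,\qquad \|\beta\Delta\|_r\le\Lambda\|a\|_r,\qquad r=1,2.
\label{eq:gain}
\end{equation}
So \eqref{eq:step} sums to at most $2\gamma\Lambda S=48LS/K$. Each saturation adds at most $1$, which proves \eqref{eq:move}.

For \eqref{eq:fraccost}, consider an episode $s,\dots,t$, truncated at the horizon. Since $\lambda_s=\Delta_s=0$, every sequence $x$ satisfies
\[
\sum_{u=s}^t\Delta_ux_u=\lambda_tx_{t+1}-\sum_{u=s}^t\lambda_u(x_{u+1}-x_u).
\]
Apply this to $x_u=p_u\cdot A_u$, with $x_{t+1}=\tilde p_t\cdot A_{t+1}$, and to $x_u=q\cdot A_u$. Subtraction gives, with sums over the episode,
\[
\sum(\bar C_u-C^q_u)\le\sum(p_u-q)\cdot\hat\ell_u-\sum\lambda_ug_u+\sum\lambda_ug^q_u+\Lambda\beta .
\]
The usual bound for exponential weights, which follows from $\exp(-x)\le1-x+x^2/2$ for $x\ge0$, is
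\[
\sum(p_u-q)\cdot\hat\ell_u\le\frac{\ln N}{\gamma}+\frac\gamma2\sum_u\sum_ip^i_u(\hat\ell^i_u)^2 .
\]
Summing $\tilde\lambda_u^2\le(\lambda_u+\eta g_u)^2$ gives
\[
-\sum\lambda_ug_u\le-\frac{\tilde\lambda_t^2}{2\eta}+\frac\eta2\sum g_u^2 .
\]
There are at most $n+1$ episodes, and each contributes $\ln N/\gamma+\Lambda\beta\le4K/\alpha$. Each saturation contributes $-\tilde\lambda_t^2/(2\eta)\le-12K/\alpha$. By \eqref{eq:gain}, the two sums of squares total at most $4\gamma\Lambda^2S+64\eta LS=3840LS/(\alpha K)$. \qed
\end{proof}

The term $-8nK/\alpha$ in \eqref{eq:fraccost} will pay for filling the shelf after every saturation.

\subsection{Policy selection}

We need an index $I_t$ with law $p_t$ that seldom changes, because a change may leave excess stock. Its stockouts must also track $\bar e_t$. These aims conflict: holding independent draws for $\sqrt T$ periods each can make the stockout count deviate by order $T^{3/4}$. We therefore integrate the deviation, starting from a random offset, and change the index just often enough to keep it independent of the integrator state.

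Let $\pi$ and $\pi'$ be two probability vectors or two continuous densities. To \emph{transfer} a point $x$ with $\pi(x)>0$ from $\pi$ to $\pi'$, keep it with probability $1\wedge(\pi'(x)/\pi(x))$, and otherwise redraw it from the law proportional to $(\pi'-\pi)^+$. The result always lies where $\pi'>0$. If $x$ has law $\pi$, then the result has law $\pi'$ and a redraw has probability $\TV(\pi,\pi')$.

Define the densities
\[
\rho(v)=\frac{(K-|v|)^+}{K^2},\qquad \rho^i_t(v)=\rho(v-e^i_t+\bar e_t),\qquad \bar\rho_t=\sum_ip^i_t\rho^i_t .
\]
Draw $I_0\sim p_0$ and $V_0\sim\rho$ independently. After period $t$, take the following steps with fresh random numbers.
\begin{enumerate}
\item Set $v=V_t+e^{I_t}_t-\bar e_t$ and $\pi_v(i)=p^i_t\rho^i_t(v)/\bar\rho_t(v)$.
\item Obtain $I_{t+1}$ by transferring $I_t$ from $\pi_v$ to $p_{t+1}$.
\item Obtain $V_{t+1}$ by transferring $v$ from $\bar\rho_t$ to $\rho$. A redraw in this step is called a \emph{reset}.
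\end{enumerate}

\begin{lemma}\label{lem:select}
On every run, $|V_t|<K$, and $V_{t+1}-V_t=e^{I_t}_t-\bar e_t$ unless period $t$ has a reset. For each fixed data sequence, $I_t$ has law $p_t$ and
\begin{equation}
\Prob[\text{reset in period }t]\le\frac{\bar e_t}{K^2},\qquad
\Prob[I_{t+1}\ne I_t]\le\TV(p_t,p_{t+1})+\frac{2\bar e_t}{K}.
\label{eq:select}
\end{equation}
\end{lemma}

\begin{proof}
By induction, $\rho^{I_t}_t(v)=\rho(V_t)>0$. All weights are positive, so the steps are well defined and the first claim follows.

Fix the data, and suppose that $I_t\sim p_t$ and $V_t\sim\rho$ are independent. Then $v$ has density $\bar\rho_t$, and $\pi_v$ is the law of $I_t$ given $v$. After step~2, the law of $I_{t+1}$ given $v$ is $p_{t+1}$. Step~3 uses only $v$ and fresh random numbers. Hence $I_{t+1}\sim p_{t+1}$ and $V_{t+1}\sim\rho$ are independent, which completes the induction.

The derivative $\rho'$ has $L^1$ norm $2/K$, and its three jumps have total size $4/K^2$. For every shift $d$, therefore,
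\[
\|\rho(\cdot-d)-\rho\|_1\le\frac{2|d|}K,\qquad
\|\rho(\cdot-d)-\rho+d\rho'\|_1\le\int_0^{|d|}\frac{4u}{K^2}\,du=\frac{2d^2}{K^2}.
\]
Under $p_t$, the shifts $e^i_t-\bar e_t$ have mean zero and variance at most $\bar e_t$. Averaging the second inequality gives $\TV(\bar\rho_t,\rho)\le\bar e_t/K^2$, which is the bound on resets. The first inequality gives
\[
\E\,\TV(\pi_v,p_t)=\frac12\sum_ip^i_t\|\rho^i_t-\bar\rho_t\|_1
\le\frac1K\sum_{i,j}p^i_tp^j_t|e^i_t-e^j_t|\le\frac{2\bar e_t}{K}.
\]
The index changes with probability at most $\E\,\TV(\pi_v,p_{t+1})$, so the triangle inequality finishes the proof. \qed
\end{proof}

The effect of a change of index disappears after one turnover.

\begin{lemma}\label{lem:merge}
Let $(X,Y)$ and $(X',Y')$ obey \eqref{eq:dyn} with the same demands, and let $Y_u=X_u\vee Y'_u$ for $s\le u\le t$. If $W_s+\dots+W_{t-1}\ge1$, then $(X_t,Y_t)=(X'_t,Y'_t)$.
\end{lemma}

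\begin{proof}
If $X_u\le Y'_u$ for some $s\le u<t$, then $Y_u=Y'_u$ and the trajectories agree from then until $t$. Otherwise nothing is ordered in periods $s,\dots,t-1$, so $X_t=0$. Since $Y'_{t-1}\le Y_{t-1}$, also $X'_t=0$, and then $Y_t=Y'_t$. \qed
\end{proof}

\subsection{Admissible policy}

An \emph{alarm} occurs at time $0$, and at time $t+1$ whenever period $t$ has a saturation or a reset. With $R=\lceil4K/\alpha\rceil$, the proposed policy is
\begin{equation}
Y_t=\begin{cases}
1&\text{if an alarm occurred at one of the times }t-R+1,\dots,t,\\
X_t\vee Y^{I_t}_t&\text{otherwise.}
\end{cases}
\label{eq:policy}
\end{equation}

\begin{theorem}\label{thm:main}
For any nominal policies and any parameters satisfying \eqref{eq:param}, the policy \eqref{eq:policy} has the following properties.
\begin{enumerate}
\item[(a)] On every run, even if demand reacts to the orders, \eqref{eq:cert} holds. In addition, $E_t-E_s\le\alpha(t-s)+4K$ for all $s\le t$.
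\item[(b)] Let $\beta=0$, and let the data be exogenous with turnover time $\tau$. Every mixture $q$ with slack $B$ satisfies
\begin{equation}
\Reg_T(q)\le\frac{11K}{\alpha}+\frac{8000MT}{K},\qquad M=B+(1+\alpha\tau)L .
\label{eq:regret}
\end{equation}
\item[(c)] Let $\beta\ge0$, and fix a data sequence with turnover time $\tau$. Then \eqref{eq:regret} holds with $B=0$ against every single nominal policy that has slack $\beta$.
\end{enumerate}
\end{theorem}

\begin{remark}
The choice $K=2\vee\sqrt{\alpha TM}$ in (b) gives \eqref{eq:rate}. (If $\alpha TM<4$, use $\Reg_T\le T$.) The choice $K=2\vee8\beta\sqrt L\vee\sqrt{\alpha TM}$ in (c) gives regret
\begin{equation}
O\Big(\big(\beta/\alpha+\sqrt{T/\alpha}+\sqrt{T\tau}\big)\sqrt L\Big)
\label{eq:hindsight}
\end{equation}
against the best nominal policy with slack $\beta$ in hindsight. For fixed $\alpha$ and $\tau$, this is the rate obtained in \cite{braverman} without carryover. That work also covers adaptive adversaries and general spending schedules, which our cost bounds do not.
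\end{remark}

\begin{proof}
(a) We always have $e_t\le e^{I_t}_t$. The alarms cut time into segments, each beginning at an alarm. For periods $s\le t$ in one segment, Lemma~\ref{lem:select} and \eqref{eq:frac} give
\[
\sum_{u=s}^t(e_u-\alpha)\le1+\sum_{u=s}^{t-1}(\bar e_u-\alpha)+V_t-V_s\le1+\beta+3K\le4K .
\]
There is no stockout in the first $R$ periods of a segment, and $\alpha R\ge4K$. So the sum of $e_u-\alpha$ over any initial part of a segment is nonpositive. An interval starting at time $0$ is a disjoint union of such initial parts. Any other interval has at most one further part, which lies in a single segment. Both claims follow.

(b) and (c). Since $\Reg_T(q)\le T$, we may assume that $8000M<K$. In particular $2\tau\le K/\alpha$. Note also that $R\le5K/\alpha$.

We first compare $C_t$ with $C^{I_t}_t$. Each alarm accounts for at most $R$ periods in the first case of \eqref{eq:policy}. Divide the other periods into maximal intervals with a constant index. Such an interval starts at a time $s$ at which the index has just changed, or for which $s-R$ was an alarm. By Lemma~\ref{lem:merge}, the two costs differ in at most $\tau_s$ of its periods before $T$. Whether an interval starts at $s$ is determined by $\D_s$ and the random numbers. Given these, $\tau_s$ has mean at most $\tau$, by exogeneity. Thus the expected number of periods with differing costs is at most $R+\tau$ per alarm plus $\tau$ per change of index. Applying Lemma~\ref{lem:select} and \eqref{eq:move} conditionally on the data, we obtain
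\begin{equation}
\begin{split}
\E\sum_{t<T}(C_t-\bar C_t)
&\le\E\Big[(R+\tau)\Big(1+n+\frac S{K^2}\Big)+\tau\Big(n+\frac{50LS}K\Big)\Big]\\
&\le\E\Big[6(n+1)\frac K\alpha+(6+50\alpha\tau L)\frac S{\alpha K}\Big].
\end{split}
\label{eq:physical}
\end{equation}

Next we show that
\begin{equation}
\E\sum_{t<T}\lambda_tg^q_t\le\frac{24B}{\alpha K}\,\E S .
\label{eq:comparator}
\end{equation}
In case (b), $g^q_t=e^q_t-\alpha$ and $g_t=\bar e_t-\alpha$. The price $\lambda_t\ge0$ is a function of $\D_t$, and $\lambda_0=0$. By \eqref{eq:slack} and summation by parts, the left side of \eqref{eq:comparator} is at most
\[
\E\sum_{t<T}\lambda_t(\Psi_t-\Psi_{t+1})\le B\,\E\sum_{t=1}^{T-1}(\lambda_t-\lambda_{t-1})^+\le B\eta\,\E S .
\]
In case (c), let $q$ be concentrated on $i$. Without its cap, the buffer would equal $\max_{s\le t}\sum_{u=s}^{t-1}(e^i_u-\alpha)$, which is at most $\beta$ by \eqref{eq:window}. The cap therefore has no effect, and $g^q_t\le0$ for $t<T$.

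Adding \eqref{eq:fraccost}, \eqref{eq:physical} and \eqref{eq:comparator}, and then using \eqref{eq:S} and $8000M<K$, gives
\[
\Reg_T(q)\le\E\Big[(10-2n)\frac K\alpha+\frac{4000MS}{\alpha K}\Big]
\le\E\Big[(11-n)\frac K\alpha\Big]+\frac{8000MT}K .
\]
This implies \eqref{eq:regret}. \qed
\end{proof}

The bound degrades gradually when the conditions on slack and turnover fail.

\begin{corollary}\label{cor:robust}
Let $\beta=0$. Fix an infinite data sequence, a mixture $q$, an integer $m\ge1$ and numbers $\hat e_t\in[e^q_t,1]$. Then \eqref{eq:regret} holds with $B=\tau=m$ once its right side is increased by
\[
\Lambda\sum_{t<T}\Big(\frac1m\sum_{k<m}\hat e_{t+k}-\alpha\Big)^+
+\sum_{m\le t<T}\ind{W_{t-m}+\dots+W_{t-1}<1}.
\]
\end{corollary}

\begin{proof}
The two conditions were used only in \eqref{eq:physical} and \eqref{eq:comparator}. The numbers $\Psi_t=\sum_{k<m}\frac{m-1-k}m\hat e_{t+k}\in[0,m]$ satisfy $\hat e_t+\Psi_{t+1}-\Psi_t=\frac1m\sum_{k<m}\hat e_{t+k}$. Since $0\le\lambda_t\le\Lambda$, \eqref{eq:comparator} holds with the first term added. By Lemma~\ref{lem:merge}, a period in which the costs differ, after the first $m$ periods of an interval with constant index, is counted by the second term. So \eqref{eq:physical} holds with that term added. \qed
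\end{proof}

\subsection{Lower bound}

We now take the holding cost $C_t=X_{t+1}$ and $X_0=0$. A demand of $2/3$ is called a \emph{spike}, and period $t$ is \emph{covered} if $Y_t>2/3$. Ordering up to a target $y$ means $Y_t=X_t\vee y$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $\alpha\le1/10$, $T\ge1$, $N\ge2$, $\tau\ge6$ and $B\ge1\vee\alpha\tau$. There are $N$ nominal policies such that every admissible policy, randomized or not, has regret at least
\[
c_0\Big(T\wedge\sqrt{TM/\alpha}\Big)
\]
for some exogenous data with turnover time $\tau$, against a nominal policy with slack $B$.
\end{theorem}

\begin{proof}
Let $d=\lfloor\log_2N\rfloor$, so that $L\le3d$. It suffices to prove lower bounds of the orders $T\wedge\sqrt{TB/\alpha}$, $T\wedge\sqrt{Td/\alpha}$ and $T\wedge\sqrt{T\tau d}$. Nominal policies may be repeated to reach the number $N$. Below, $\varepsilon>0$ is sufficiently small.

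\emph{Construction i).} Cut time into blocks of length $m=T\wedge\lfloor B/(2\alpha)\rfloor$. Each block has an independent uniform sign $\xi$, shown as side information during the block. Given the signs, the demands are independent. They equal $2/3$ with probability $\alpha(1+\xi)$ and $1/3$ otherwise, so the turnover time is $3$.

The nominal policy orders up to $1/3+\varepsilon$ and costs at most $\varepsilon T$. It satisfies \eqref{eq:slack} with $\Psi_t=\alpha(m+\xi k_t)\in[0,B]$, where $k_t$ counts the periods left in the block, including $t$.

Let $m_j$ be the length of block $j$ before the horizon, so that $\sum_jm_j^2\ge mT/2$. An admissible policy must cover all but $\alpha T$ spikes. By Jensen's and Khintchine's inequalities, the expected number of covered spikes is at least
\[
\E\Big(\alpha\sum_jm_j\xi_j\Big)^+\ge\frac{\alpha}{2\sqrt2}\Big(\sum_jm_j^2\Big)^{1/2}\ge\frac\alpha4\sqrt{mT}.
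\]
A covered period has a spike with conditional probability at most $2\alpha$, and has conditional expected cost at least $(1-2\alpha)/3\ge1/4$. The regret is therefore at least $\sqrt{mT}/32-\varepsilon T$. This is the first bound. It also proves the theorem for $T<10^8$, so from now on $T\ge10^8$.

\emph{Construction ii).} We use Assouad's method \cite{tsybakov}. Set
\[
m=\lfloor\tau/6\rfloor\wedge\lfloor10^{-8}T\rfloor,\qquad
\delta_1=\tfrac14\big(1\wedge\sqrt{d/(\alpha T)}\big),\qquad
\delta_2=\tfrac14\big(1\wedge\sqrt{dm/T}\big),
\]
\[
\sigma_-=5\alpha/2,\qquad \sigma_+=(1+\delta_1)\sigma_-,\qquad r_\pm=(1\mp\delta_2)/(4m).
\]
The law of the data is indexed by $\theta\in\{-1,1\}^d$. Periods are \emph{active} unless declared \emph{idle}. In an active period, $Z_t=(j,s)$ is drawn afresh, uniformly from $\{1,\dots,d\}\times\{-1,1\}$. The period has type $+$ if $s=\theta_j$ and type $-$ otherwise. It has one of three outcomes:
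\begin{itemize}
\item with probability $\sigma_\pm$, there is a spike;
\item with probability $r_\pm$, the demand is $1/3$ and the next $m$ periods are idle;
\item with the remaining probability, which is at least $1/4$, the demand is $1/3$ and no idle periods follow.
\end{itemize}
An idle period has zero demand, and $Z_t$ shows the number $k_t$ of idle periods left, including $t$. Three active periods sell a full shelf, so $\tau_t\le3m+3\le\tau$. Any period triggers an idle spell with probability at most $1/(4m)$. Hence each period is active with probability at least $3/4$.

Nominal policy $\theta$ orders up to $2/3+\varepsilon$ in periods of type $+$, orders up to $1/3+\varepsilon$ in periods of type $-$, and orders nothing when idle. Its leftover stock never exceeds $1/3+\varepsilon$, and its stockouts are exactly the spikes of type $-$. Define
\[
\psi_t=\begin{cases}
-\alpha-\alpha mr_+&\text{in type }+,\\
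\sigma_--\alpha-\alpha mr_-&\text{in type }-,\\
-\alpha k_t&\text{when idle.}
\end{cases}
\]
The first two values sum to zero, which gives $\E_t[e^\theta_t-\alpha+\psi_{t+1}]=\psi_t$ in all three cases. The values of $\psi_t$ lie in an interval of length $\alpha(m+2)\le\alpha\tau\le B$. So policy $\theta$ has slack $B$, and its expected number of stockouts is at least $\alpha T-\alpha(m+2)$.

Under any policy, covering an active period $t<T-m$ costs at least $h_\pm=(1-\sigma_\pm+mr_\pm)/3$ in expectation, counting that period and any idle spell it triggers. Not covering it causes a stockout with probability at least $\sigma_\pm$. We have $h_\pm\le1/2$, $h_-\ge1/3$ and $h_--h_+\ge\delta_2/6$. Charge each stockout the price $\nu=(h_++h_-)/(\sigma_++\sigma_-)\le1/(5\alpha)$. Then
\[
G:=\nu\sigma_+-h_+=h_--\nu\sigma_-=\frac{(1+\delta_1)h_--h_+}{2+\delta_1}\ge\frac{\delta_1+\delta_2}{15}.
\]
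Call a decision \emph{wrong} if it covers type $-$ or fails to cover type $+$. Including this price, an active period $t<T-m$ costs any policy at least $h_\pm\wedge\nu\sigma_\pm$, plus $G$ if the decision is wrong. Policy $\theta$ pays at most $h_\pm\wedge\nu\sigma_\pm\le1/2$ per active period, plus $\varepsilon T$ in total. An admissible policy has at most $\alpha T$ stockouts, so its regret against policy $\theta$ is at least
\begin{equation}
G\sum_{t<T-m}\Prob_\theta[\text{wrong decision at }t]-\frac m2-\frac{m+2}5-\varepsilon T .
\label{eq:assouad}
\end{equation}

Let $\theta$ and $\theta'$ differ only in coordinate $j$. In either direction, the Kullback--Leibler divergence between the two outcome laws is at most their $\chi^2$ divergence, which is at most
\[
\sigma_-\delta_1^2+\frac{2\delta_2^2}m+4\Big(\sigma_-\delta_1-\frac{\delta_2}{2m}\Big)^2
\le5\alpha\delta_1^2+\frac{3\delta_2^2}m\le\frac d{2T}.
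\]
Coordinate $j$ appears at most $T/d$ times in expectation. By the chain rule and Pinsker's inequality, the two laws of the side information and outcomes before $t$, together with the random numbers, are within $1/2$ in total variation.

Suppose $\theta_j=s$. Let $H$ be the event that $t$ is active, and let $F\subseteq H$ be the event that the policy would cover it on seeing $(j,s)$. Then
\[
\Prob_\theta[H\setminus F]+\Prob_{\theta'}[F]\ge\Prob_\theta[H]-\tfrac12\ge\tfrac14 .
\]
Averaging over $\theta$, $j$ and $s$, the probability of a wrong decision at $t$ is at least $1/8$. For some $\theta$, \eqref{eq:assouad} is thus at least $(T-m)(\delta_1+\delta_2)/120-2m-\varepsilon T$. Since $T\delta_2\ge\sqrt{mT}/4\ge2500m$, this is at least $T(\delta_1+\delta_2)/200$. The remaining two bounds follow. \qed
\end{proof}

\subsection{Universal policy}

For stationary demand we can dispense with a prescribed family of nominal policies. Let $J_T$ be the infimum of $\E\sum_{t<T}C_t$ over all randomized policies that know the law of the data and satisfy only $\E E_T\le\alpha T$. The next result extends universal sequential decision making \cite{algoet}, and its version with an asymptotic constraint \cite{uziel}, to a system with carryover and a constraint on every run.

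\begin{theorem}\label{thm:universal}
Let $c$ be continuous, and let $Z_t$ take values in a fixed Euclidean space. There is a policy that satisfies \eqref{eq:cert} on every run, and for which
\[
\lim_{T\to\infty}\frac1T\,\E\sum_{t<T}C_t=\lim_{T\to\infty}\frac{J_T}T
\]
whenever $(Z_t,W_t)$ is exogenous, stationary and ergodic with $\E W_0>0$.
\end{theorem}

\begin{proof}
An $n$-period \emph{plan} starts from $X_0$ and orders up to measurable targets $f_t(\D_t)\in[0,1]$, $t<n$. Call it \emph{simple} if each $f_t$ is a polynomial with rational coefficients, clipped to $[0,1]$. A simple plan and a phase $j\in\{0,\dots,n-1\}$ define a nominal policy as follows. It orders nothing before time $j$, and cuts the time from $j$ onward into blocks of length $n$. In each block it runs the plan on the data of that block, with an imaginary stock that starts from $X_0$, and orders up to the imaginary level.

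Enumerate these countably many policies. Our policy works in stages $k=1,2,\dots$ of length $2^k$. Stage $k$ runs \eqref{eq:policy} afresh with the first $k$ nominal policies, $\beta=0$ and $K=2^{1+k/2}$. Theorem~\ref{thm:main}(a), applied to each stage, gives \eqref{eq:cert}. In particular, $\E\sum_{t<T}C_t\ge J_T$. It remains to show that
\[
\bar J:=\limsup_T\frac1T\,\E\sum_{t<T}C_t\le\liminf_n\frac{J_n}n .
\]

Fix $n$ and $\varepsilon>0$. The expected cost and stockout count of a randomized $n$-period policy form a pair in the closed convex hull of the corresponding pairs for plans. By the theorems of Lusin and Weierstrass, the targets of any plan are almost sure limits of targets of simple plans. Along such a sequence the stocks, levels and costs converge. The limit superior of each stockout indicator is at most that of the limiting plan, since $W_t<Y_t$ is a strict inequality. By dominated convergence and Fatou's lemma, some finite mixture of simple plans has expected cost at most $J_n+\varepsilon n$ and at most $(\alpha+\varepsilon)n$ expected stockouts.

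Let $q$ combine this mixture with a uniform phase. For $t\ge n$, let $\hat e_t\ge e^q_t$ be the $q$-average of the imaginary stockout indicators, and put $\hat e_t=1$ for $t<n$. Because the phase is uniform, $\hat e_t$ for $t\ge n$ is a fixed function of the data in periods $t-n+1,\dots,t$. It is therefore stationary and ergodic, with mean at most $\alpha+\varepsilon$. Let $\zeta_l=\Prob[W_0+\dots+W_{l-1}<1]$, which tends to $0$ by the ergodic theorem. Lemma~\ref{lem:merge}, applied to the imaginary stocks, gives
\[
\E C^q_t\le J_n/n+\varepsilon+l/n+\zeta_l,\qquad t\ge n,\quad1\le l\le n .
\]

All but finitely many stages include the support of $q$. Apply Corollary~\ref{cor:robust} to each of them, conditionally on the data, with a fixed $m$ and with the last stage truncated at $T$. The terms from \eqref{eq:regret} sum to $o(T)$. Hence
\[
\bar J\le\frac{J_n}n+\varepsilon+\frac ln+\zeta_l
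+\Lambda\,\E\Big(\frac1m\sum_{k<m}\hat e_{n+k}-\alpha\Big)^++\zeta_m .
\]
By the ergodic theorem, the last two terms have a limit of at most $\Lambda\varepsilon$ as $m\to\infty$. Now let $\varepsilon\to0$, take $l=\lceil\sqrt n\rceil$, and pass to the limit inferior in $n$. \qed
\end{proof}

\section{Analytical examples}

All examples use the holding cost $C_t=X_{t+1}$, $X_0=0$ and $T\ge2$.

\subsection{Independent and spiking demand}

Let demand be i.i.d.\ with mean $\mu>0$, without side information. Wald's identity gives turnover time $2/\mu$. Use the $T$ nominal policies with constant targets $1/T,2/T,\dots,1$.

Given any policy with $\E E_T\le\alpha T$, let $q$ be the law of its level in a uniformly random period, rounded up to this grid. Since $W_t$ is independent of $Y_t$, the mixture $q$ has slack $0$ and its expected total cost is larger by at most $1$. With $K$ tuned, Theorem~\ref{thm:main}(b) gives
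\[
\E\sum_{t<T}C_t\le J_T+O\Big(\sqrt{(1/\alpha+1/\mu)\,T\ln T}\Big),
\]
with no smoothness assumption on the demand law.

In particular, let $W_t=2/3$ with probability $\alpha$ and $W_t=1/3$ otherwise, and let $\alpha T\ge2$. Then $J_T=0$, so our expected cost is $O(\sqrt{T\ln T/\alpha})$. In the present units and with any nonnegative predictor, the policy of \cite[Theorem~2]{hult} fills the shelf whenever $E_t+1\ge\alpha T/2$, because its tangent gain is then at least $1$. It thus has at most $\alpha T/2$ stockouts. In expectation it must cover at least $\alpha T/2$ spikes, and hence at least $T/2$ periods. Its expected cost is at least $(1-\alpha)T/6$.

\subsection{Autoregressive predictors}

Let $\phi_t\in[-1,1]^d$ be features computed from $\D_t$, such as a constant and lagged demands. Consider the targets $\phi_t^\top\theta$, clipped to $[0,1]$, for $\theta\in[-1,1]^d$. As nominal policies, take $\theta$ on a grid of mesh $1/(dT)$ and add $1/T$ before clipping.

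For every $\theta$, some nominal policy has targets that are larger by an amount in $[0,2/T]$. By induction on \eqref{eq:dyn}, the same holds for its levels. It therefore has no additional stockouts and costs at most $2$ more in total. On every fixed sequence, \eqref{eq:hindsight} then holds with $L=O(d\ln(dT))$ against the best $\theta$ in hindsight among those with slack $\beta$.

\subsection{Adversarial demand}

The last example shows that no deterministic choice of predictor and gain can achieve \eqref{eq:rate}.

\begin{proposition}\label{prop:det}
Let $\alpha\le1/10$ and let $T$ be even. There is a mixture $q$ of two nominal policies such that every deterministic admissible policy has $\Reg_T(q)\ge T/100$ on some fixed sequence with turnover time $3$ on which $q$ has slack $3$.
\end{proposition}

\begin{proof}
Let $\varepsilon=10^{-3}$. The first nominal policy always orders up to $1/3+\varepsilon$. The second does so in even periods, and orders up to $2/3+\varepsilon$ in odd periods. The equal mixture $q$ costs at most $T/12+\varepsilon T$ on any demands in $\{1/3,2/3\}$. A spike gives $e^q_t=1$ for even $t$ and $e^q_t=1/2$ for odd $t$.

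Let $Q_0=0$ and $Q_{t+1}=(Q_t+e^q_t-\alpha)^+$. Put a spike in period $t$ exactly when the given policy leaves it uncovered, and either $t$ is odd and $Q_t\le2$, or $t$ is even and $Q_t<\alpha$. All other demands equal $1/3$. Since the policy is deterministic, this defines a fixed sequence. We have $Q_t\le5/2$ throughout, so \eqref{eq:window} holds with $B=3$.

Let $u$ be the number of covered periods, and let $s_0$ and $s_1$ count the spikes in even and odd periods. The positive part in the recursion for $Q_t$ matters only in covered periods, where it adds at most $\alpha$. Hence
\[
0\le Q_T\le s_0+s_1/2-\alpha T+\alpha u .
\]
Admissibility gives $s_0+s_1\le\alpha T$, so $s_1\le2\alpha u$. An uncovered odd period without a spike has $Q_t>2$, and so lies fewer than $1/(2\alpha)$ periods after an odd spike. Counting the uncovered odd periods gives
\[
T/2-u\le s_1\Big(1+\frac1{4\alpha}\Big)\le\Big(2\alpha+\frac12\Big)u,
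\]
and thus $u\ge2T/7$. Covered periods have no spikes and cost at least $1/3$ each. The regret is at least $2T/21-T/12-\varepsilon T\ge T/100$. \qed
\end{proof}

\section{Discussion}

We have strengthened the service-level certificate of \cite{hult} by adding a guarantee on operating costs. The certificate still needs only a bound on the demand, and holds for every outcome of the randomization. The excess cost has the minimax order throughout the range of Theorem~\ref{thm:lower}. For nonzero stationary ergodic demand, neither the certificate nor ignorance of the law increases the long-run average cost.

The cost guarantees require exogenous demand that is observed even during stockouts. The optimal choice of $K$ uses a bound on $M$, although a wrong choice never affects \eqref{eq:cert}. Our constants are large and have not been optimized, and we have not evaluated the policy numerically.

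Several questions remain open. The lower bound does not cover $B<1\vee\alpha\tau$, where the minimax rate may be smaller. It would also be useful to obtain comparable guarantees from sales data alone, or when orders arrive after a lead time.

\begin{thebibliography}{99}
\bibitem{axsater} S.~Axs\"ater, \emph{Inventory Control}, 3rd ed. Springer, 2015.
\bibitem{hult} L.~Hult, D.~Zachariah, and P.~Stoica, ``Certified inventory control of critical resources,'' arXiv:2405.15105, 2024.
\bibitem{pid} A.~N. Angelopoulos, E.~J. Cand\`es, and R.~J. Tibshirani, ``Conformal PID control for time series prediction,'' in \emph{NeurIPS}, 2023.
\bibitem{liu} M.~Liu, ``The price of hard coverage constraints in online conformal prediction,'' arXiv:2611.22646, 2026.
\bibitem{gui} Y.~Gui, R.~F. Barber, and C.~Ma, ``The cost of enforcing long-run coverage: a phase transition in online conformal prediction,'' arXiv:2611.21542, 2026.
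\bibitem{srinivas} V.~Srinivas, ``Online conformal prediction with efficiency guarantees,'' arXiv:2507.02496, 2025.
\bibitem{mannor} S.~Mannor, J.~N. Tsitsiklis, and J.~Y. Yu, ``Online learning with sample path constraints,'' \emph{J. Mach. Learn. Res.}, vol.~10, 2009.
\bibitem{liakopoulos} N.~Liakopoulos, A.~Destounis, G.~Paschos, T.~Spyropoulos, and P.~Mertikopoulos, ``Cautious regret minimization: online optimization with long-term budget constraints,'' in \emph{ICML}, 2019.
\bibitem{blum} A.~Blum and H.~Shao, ``Online learning with primary and secondary losses,'' arXiv:2010.14670, 2020.
\bibitem{braverman} M.~Braverman, J.~Liu, J.~Mao, J.~Schneider, and E.~Xue, ``Optimally pacing budget spending and learning,'' arXiv:2610.11074, 2026.
\bibitem{hihat} M.~Hihat, S.~Ga\"iffas, G.~Garrigos, and S.~Bussy, ``Online inventory problems: beyond the i.i.d.\ setting with online convex optimization,'' in \emph{NeurIPS}, 2023.
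\bibitem{pineci} A.~Pineci and Y.~Xu, ``Optimal hidden-target learning for online inventory optimization on general convex sets,'' arXiv:2606.14679, 2026.
\bibitem{willems} J.~C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol.~45, 1972.
\bibitem{cbl} N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{immorlica} N.~Immorlica, K.~A. Sankararaman, R.~Schapire, and A.~Slivkins, ``Adversarial bandits with knapsacks,'' \emph{J. ACM}, vol.~69, 2022.
\bibitem{kalai} A.~Kalai and S.~Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. Syst. Sci.}, vol.~71, 2005.
\bibitem{geulen} S.~Geulen, B.~V\"ocking, and M.~Winkler, ``Regret minimization for online buffering problems using the weighted majority algorithm,'' in \emph{COLT}, 2010.
\bibitem{sherman} U.~Sherman and T.~Koren, ``Lazy OCO: online convex optimization on a switching budget,'' arXiv:2102.03803, 2021.
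\bibitem{tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{algoet} P.~H. Algoet, ``The strong law of large numbers for sequential decisions under uncertainty,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, 1994.
\bibitem{uziel} G.~Uziel and R.~El-Yaniv, ``Multi-objective non-parametric sequential prediction,'' arXiv:1703.01680, 2017.
\end{thebibliography}

\end{document}
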